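\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{listings}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Without Resource Limits, the Ludii Game Description Language Describes Exactly the Computable Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A game description language determines which games can be posed to a general game playing agent. The language of the Ludii system is known to describe finite extensive-form games, through a construction that writes out the whole game tree. We determine its expressive power exactly, under an explicitly stated semantics in which the engine's resource limits are removed and players observe only the pieces not hidden from them. Among extensive-form games with rational payoffs and finitely many options per decision, those that can be described move for move are precisely the computable ones. They may have infinite trees, imperfect information, and chance events with infinitely many outcomes and irrational probabilities. One rule set on $k+5$ sites serves for all such $k$-player games, and attains the shortest description length up to a factor depending only on $k$. Under the same semantics, the language is Turing complete, playability is $\Pi^0_1$-complete, and well-formedness is $\Pi^1_1$-complete.
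\end{abstract}

\section{Introduction}

In General Game Playing (GGP), an agent is handed the rules of a game it has never seen and is expected to play it well \cite{Pitrat}. The rules are written in a Game Description Language (GDL), so the reach of the language bounds the reach of the agent. Examples include the logic-based Stanford language (S-GDL) \cite{Love,Thielscher10}, Regular Boardgames (RBG) \cite{RBG}, Regular Games (RG) \cite{RG}, and the language of the Ludii system (L-GDL) \cite{Ludii}.

The usual benchmark for such a language is the class of finite extensive-form games. Thielscher \cite{Thielscher11} proved that S-GDL, with its extension to chance and hidden information, meets this benchmark. The deterministic perfect-information case was settled for RBG in \cite{RBG} and for L-GDL in \cite{Ludii}. Soemers, Piette, Stephenson and Browne \cite{Universal}, whose theorem is our starting point, added chance and hidden information for L-GDL. More recently, Miernik et al.\ \cite{RG} obtained the corresponding result for RG, with rational probabilities.

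The theorem of \cite{Universal} leaves three gaps. First, it does not say which games L-GDL describes: its authors observe that some infinite games are describable too. Second, its descriptions are at least as large as the game tree, however simple the rules are. Third, Turing completeness and the complexity of playability and well-formedness are left there as open problems.

Some results beyond finite games are known in other settings. Saffidine \cite{Saffidine} simulated Turing machines by single-player S-GDL games, and deduced that well-formedness is undecidable in that language. Bolan and Tsevas \cite{Chess} simulated all $\Sigma^0_1$ games in infinite chess with finitely many pieces, preserving the winner. These simulations concern deterministic games of perfect information, and spread a computation over many moves. That method does not preserve the game tree, and in a game with hidden information the number of extra moves can give away a secret.

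We close all three gaps for an idealised engine, without limits on game length, loops, stacks or numbers. As in \cite{Universal}, players observe the pieces that are not hidden from them. Our main theorem says that a game with rational payoffs and finitely many options per decision has a move-for-move description in L-GDL \emph{if and only if} it is computable. For a fixed number of players, only the starting position has to depend on the game, and the shortest description of this form is optimal up to a constant factor. We also classify the decision problems raised in \cite{Universal}. For games specified by Boolean circuits, we give descriptions that need neither loops nor stacks, and whose number of ludemes is linear in the circuit size for a fixed number of players.

Section~\ref{Sec:Background} defines computable games and states the semantics that we assume. Section~\ref{Sec:Construction} builds the descriptions, and Section~\ref{Sec:Proof} states and proves the main theorem. Section~\ref{Sec:Discussion} treats its consequences and variants, and Section~\ref{Sec:Conclusion} concludes.

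\section{Background}\label{Sec:Background}

We first extend the extensive form to infinite trees, and then set out the properties of L-GDL on which the proofs rest.

\subsection{Extensive-Form Games}

We adapt the notation of \cite{Universal}. A node is identified with the sequence of branch numbers leading to it. The empty sequence is $\eps$, and $sa$ is the sequence $s$ followed by $a$.

\begin{definition}\label{Def:Game}
A game $\cG$ for players $1,\dots,k$ and nature $\eta$ consists of the following.
\begin{itemize}
\item A nonempty prefix-closed set of nodes $\cS\subseteq\mathbb{N}^*$.
\item An owner $\iota(s)\in\{1,\dots,k,\eta\}$ for each inner node $s$.
\item For each player node $s$, an integer $b(s)\geq1$. The children of $s$ are the $sa$ with $0\leq a<b(s)$.
\item For each chance node $s$, a probability distribution $\cD(s,\cdot)$ on $\mathbb{N}$. The children of $s$ are the $sa$ with $\cD(s,a)>0$. By convention, $b(s)=1$.
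\item A payoff vector $\cU(s)\in\mathbb{Q}^k$ for each leaf $s$.
\item For each player $p$, a partition of $\cS$ into information sets, with $\cI(p,s)$ denoting the set that contains $s$.
\end{itemize}
\end{definition}

Infinite plays are allowed and carry no payoff. Perfect recall is not required. The definition in \cite{Universal} admits arbitrary real payoffs and probabilities, but the construction there copies them into a finite text. It therefore applies when they can be written down, as rational numbers can.

\begin{definition}\label{Def:Computable}
A game is \emph{computable} if, for some numbering of the branches at its chance nodes, one algorithm performs the following tasks for all $s,t\in\cS$:
\begin{enumerate}
\item decide whether $s$ is a leaf, returning $\cU(s)$ if so, and $\iota(s)$ and $b(s)$ if not;
\item given $p$, decide whether $\cI(p,s)=\cI(p,t)$;
\item if $s$ is a chance node, given $a$ and $n$, return a rational number within $2^{-n}$ of $\cD(s,a)$.
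\end{enumerate}
Nothing is required on sequences outside $\cS$.
\end{definition}

\subsection{L-GDL}\label{Sec:LGDL}

An L-GDL description is a tree of keywords, called \emph{ludemes}, that declares the players, the equipment, and the start, play and end rules \cite{LLR,Guide}. The released engine imposes resource limits. For instance, it declares a draw after 10,000 moves \cite{Guide}. Any universality theorem has to disregard some of these limits, and we make our convention explicit.

\begin{assumption}\label{As:Engine}
There are no limits on the numbers of players, moves, turns or loop iterations, on stack heights, or on the size of integers. Integer arithmetic and quotients of integers are exact. Random draws are independent and have their stated probabilities.

The engine remains an algorithm, with unlimited memory and access to fair coins. Given a description, it computes the initial state, generates a finite list of moves in a state, and applies a move; these computations need not halt. A state is a finite word containing all data that the rules of the description can read, apart from the coins. The mover, the terminal status, the rational payoffs and the players' views are computable from it.
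\end{assumption}

The limits on players, game length and numerical precision are already implicitly disregarded in \cite{Universal}. Removing those on loops and stacks is an additional step, and Subsection~\ref{Sec:Circuits} shows what can be done without it.

The \emph{view} of a player is the arrangement of the pieces that are not hidden from that player. This is the notion of observation used in the proof in \cite{Universal}. In particular, players inspect neither the record of past moves nor the internal consequences of a move. Subsection~\ref{Sec:Padding} considers players who see more.

The meaning of L-GDL is given by its implementation and its documentation \cite{LLR,Guide}. The next assumption records our reading of the ludemes that we use. Our proofs are relative to it; the listings have not been run in the released engine.

\begin{assumption}\label{As:Ludemes}
Besides declarations, comparisons and arithmetic, the following forms are available.
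\begin{itemize}
\item \emph{Pieces.} The start rule \texttt{(place Stack $B$ $j$)} and the effect \texttt{(add (piece (id $B$)) (to $j$) stack:True)} put a piece of type $B$ on top of site $j$. The effect \texttt{(remove $j$)} takes off the top piece. Its type is \texttt{(what at:$j$)}, which is $0$ on an empty site, and its level is \texttt{(topLevel at:$j$)}. A piece is hidden from player $p$ by \texttt{(set Hidden at:$j$ level:$l$ to:(player $p$))}. Without the stack arguments, these forms act on sites holding a single piece.
\item \emph{Variables.} \texttt{(set Var $v$ $E$)} assigns an integer to $v$, and \texttt{(var $v$)} reads it, giving $-1$ if $v$ is unassigned.
\item \emph{Control.} \texttt{seq} applies effects in order, each in the state left by the previous one. \texttt{(while $C$ $A$)} applies $A$ as long as $C$ holds. \texttt{(if $C$ $A$ $B$)} branches, and yields no moves if $C$ fails and $B$ is absent. \texttt{random} picks one of its arguments according to the given weights.
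\item \emph{Moves.} \texttt{(do $A$ next:$B$)} generates the moves of $B$ in the state left by $A$, and prefixes the effects of $A$ to each. \texttt{(move Bet Mover (range 0 $n$) (then $A$))} generates moves $0,\dots,n$, where move $a$ sets \texttt{(amount Mover)} to $a$ and then applies $A$. The effect \texttt{(bet Mover (range 0 0))} resets this amount to $0$. Player~1 moves first, and \texttt{set NextPlayer} chooses the next mover.
\item \emph{Ending.} End rules are checked after each move, and \texttt{payoffs} ends the game with the given payoffs.
\end{itemize}
\end{assumption}

\section{From Computable Games to L-GDL}\label{Sec:Construction}

We now turn a computable game $\cG$ into a description. One normalisation is needed.

\begin{assumption}\label{As:Root}
The root of $\cG$ is a chance node or a node of player~1.
\end{assumption}

Up to renaming the players, this excludes only the game with no moves.

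From \cite{Universal} we take three ideas: a hidden area of the board records the true state, each player has a private area showing the current information set, and moves are named by their branch numbers alone. Instead of laying out the tree, however, we store a program on the board. The rules run this program inside each move and erase its working data before the move ends.

\subsection{Defining the Simulator}

A \emph{program} is a binary word consisting of a self-delimiting code of a Turing machine with fair coins, followed by an auxiliary word that the machine may read.

\begin{definition}\label{Def:Simulator}
A program $e$ is a \emph{simulator} for $\cG$ if there are maps $w,\ell_1,\dots,\ell_k:\cS\to\{0,1\}^*$ with these properties.
\begin{enumerate}
\item All the maps send the root to the empty word. Distinct children of a node have distinct words $w$. Moreover, $\ell_p(s)=\ell_p(t)$ if and only if $\cI(p,s)=\cI(p,t)$.
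\item A \emph{query} call to $e$ on $w(s)$ deterministically returns $\ell_1(s),\dots,\ell_k(s)$ and the data in task~1 of Definition~\ref{Def:Computable}.
\item For an inner node $s$ and $0\leq a<b(s)$, a \emph{step} call on $(w(s),a)$ returns the word of a child. At a player node it deterministically returns $w(sa)$. At a chance node it returns $w(sa')$ with probability $\cD(s,a')$, for each child $sa'$.
\end{enumerate}
\end{definition}

Being a simulator does not depend on how chance branches are numbered. The sampling method in the next proof is classical in substance; see \cite{ZL,KY,HH}.

\begin{lemma}\label{Lem:Simulator}
Every computable game has a simulator. It is obtained by combining one fixed procedure with the algorithm of Definition~\ref{Def:Computable}.
\end{lemma}

\begin{proof}
Put $w(a_1\cdots a_m)=1^{a_1}0\cdots1^{a_m}0$, so that $s$ can be recovered from $w(s)$.

Let $q(s,a,n)$ be the approximation to $\cD(s,a)$ from task~3. At a chance node $s$, we have $sa\in\cS$ exactly when $q(s,a,n)>2^{-n}$ for some $n$. At a player node, the children are given by $b(s)$. Dovetailing these tests from the root therefore gives a computable enumeration $t_0=\eps,t_1,t_2,\dots$ of $\cS$, possibly with repetitions. Let $\ell_p(s)$ be the binary numeral of the least $i$ with $\cI(p,t_i)=\cI(p,s)$, where the numeral of $0$ is empty. The search for $i$ halts because $s$ occurs in the enumeration. This gives properties~1 and~2, and property~3 at player nodes.

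Fix a chance node $s$. Put $\lambda_n(a)=0$ for $n<a$, and
\[
\lambda_n(a)=\max\Bigl\{0,\ \max_{0\leq m\leq n}\bigl(q(s,a,m)-2^{-m}\bigr)\Bigr\}
\]
for $n\geq a$. These rationals are nondecreasing in $n$ and converge to $\cD(s,a)$.

The sampler lays intervals end to end, starting at $0$. At stage $n=0,1,\dots$ it lays, for each $a\leq n$, an interval of colour $a$ and length $\lambda_n(a)-\lambda_{n-1}(a)$. It then tosses a coin for the next binary digit of a uniform number $r\in[0,1]$. The digits so far confine $r$ to a closed dyadic interval. If that interval lies in the interior of an interval already laid, of colour $a$ say, the sampler returns $w(sa)$.

The intervals laid have disjoint interiors. Those of colour $a$ have total length $\cD(s,a)$, so all of them lie in $[0,1]$. Since the dyadic intervals shrink to $r$, the sampler returns $w(sa)$ exactly when $r$ is interior to an interval of colour $a$. This has probability $\cD(s,a)$. These probabilities sum to one, so the sampler halts almost surely.
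\end{proof}

For any program $e$, the following subsections define a description $\Delta_k(e)$. It is shown in Fig.~\ref{Fig:Description}.

\begin{figure}[t]
\begin{lstlisting}
(game "Simulator"
 (players $k$)
 (equipment {
  (board (rectangle 1 $k+5$))
  (piece "Zero" Neutral)
  (piece "One" Neutral)
 })
 (rules
  (start {
   (place Stack $B_{e_1}$ $k+1$)
   $\dots$
   (place Stack $B_{e_{|e|}}$ $k+1$)
  })
  (play
   (do $\mathrm{RUN}(\mathit{Pre})$
    next:(move Bet Mover (range 0 (var "n"))
     (then (seq {
      (set Var "x" (amount Mover))
      (bet Mover (range 0 0))
      $\mathrm{RUN}(\mathit{Post})$
      (set NextPlayer (player (var "m")))
     })))))
  (end
   (if (= (var "over") 1)
    (payoffs {
     (payoff P1 (/ (toFloat (var "u1"))
                   (toFloat (var "den"))))
     $\dots$
     (payoff P$k$ (/ (toFloat (var "u$k$"))
                   (toFloat (var "den"))))
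    })))))
\end{lstlisting}
\caption{The description $\Delta_k(e)$. Mathematical expressions stand for their values, and $\mathrm{RUN}$ is expanded as in Fig.~\ref{Fig:Compile}. Only the start rules depend on $e$.}
\label{Fig:Description}
\end{figure}

\subsection{Defining the Players}

We declare $k$ players. At a chance node, player~1 is given a single forced move, whose consequences carry out the random draw.

\subsection{Defining the Equipment}

There are two neutral piece types, $B_0=\texttt{"Zero0"}$ and $B_1=\texttt{"One0"}$. A stack of such pieces, read from the bottom, spells a binary word. At node $s$, the $k+5$ sites are used as follows:
\begin{itemize}
\item site $0$ holds $w(s)$, hidden from everyone;
\item site $p$, for $1\leq p\leq k$, holds $\ell_p(s)$, hidden from everyone except player $p$;
\item site $k+1$ holds $e$, visible to everyone;
\item the three remaining sites are work stacks, and are empty between moves.
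\end{itemize}

\subsection{Defining the Start Rules}

The start rules place the bits of $e$ on site $k+1$. Nothing else is needed, because all words associated with the root are empty.

\subsection{Defining the Play Rules}

A \emph{stack program} is a list of instructions numbered $1,\dots,r$, acting on the sites and on finitely many integer variables. An instruction pushes a bit, pops a bit, assigns an arithmetic expression to a variable, tests a condition, or tosses a fair coin. A condition asks whether a given stack has a given top bit, or whether a variable is zero. Each instruction names its successor, or its two possible successors. Execution starts at instruction $1$ and stops on a jump to $0$.

Fig.~\ref{Fig:Compile} translates a stack program $M$ into an effect $\mathrm{RUN}(M)$. It uses the familiar device of a single loop around a program counter \cite{Harel}.

\begin{figure}[t]
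\begin{lstlisting}
$\mathrm{GO}(q)$:   (set Var "pc" $q$)

push:    (seq {
          (add (piece (id $B_c$)) (to $j$) stack:True)
          $\mathrm{HIDE}(j)$ $\mathrm{GO}(q)$})
pop:     (seq {(remove $j$) $\mathrm{GO}(q)$})
assign:  (seq {(set Var $v$ $E$) $\mathrm{GO}(q)$})
test:    (if (= (what at:$j$) (id $B_c$))
          $\mathrm{GO}(q)$ $\mathrm{GO}(q')$)
         (if (= (var $v$) 0) $\mathrm{GO}(q)$ $\mathrm{GO}(q')$)
toss:    (random {0.5 0.5} {$\mathrm{GO}(q)$ $\mathrm{GO}(q')$})

$\mathrm{STEP}(M)$:
 (if (= (var "pc") 2) $J_2$
  $\dots$
  (if (= (var "pc") $r$) $J_r$ $J_1$) $\dots$)

$\mathrm{RUN}(M)$:
 (seq {$\mathrm{GO}(1)$
  (while (!= (var "pc") 0) $\mathrm{STEP}(M)$)})
\end{lstlisting}
\caption{Translating a stack program. $J_i$ is the translation of instruction $i$, whose successors are $q$ and $q'$. For $j\leq k$, $\mathrm{HIDE}(j)$ lists \texttt{(set Hidden at:$j$ level:(topLevel at:$j$) to:(player $p$))} for all players $p\neq j$. For $j>k$ it is empty.}
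\label{Fig:Compile}
\end{figure}

\begin{lemma}\label{Lem:Compile}
From the same stacks and variables, and with the same coin tosses, $\mathrm{RUN}(M)$ halts if and only if $M$ does. It then leaves the same stacks and variables as $M$, with the additional variable \texttt{pc} equal to $0$. Each piece it pushes on a site $j\leq k$ is hidden from exactly the players $p\neq j$. Each instruction costs $O(k)$ elementary effects.
\end{lemma}

\begin{proof}
We claim that after $i$ iterations of the loop, the stacks and variables are those of $M$ after $i$ instructions, and \texttt{pc} is the number of the next instruction. For $i=0$ this is ensured by $\mathrm{GO}(1)$. If the claim holds for $i$ and $\texttt{pc}\neq0$, then $\mathrm{STEP}(M)$ selects $J_{\texttt{pc}}$. By Assumption~\ref{As:Ludemes}, each form in Fig.~\ref{Fig:Compile} performs its instruction and stores the correct successor. The claim follows by induction, and the loop ends exactly when $M$ jumps to $0$. The last two statements follow from the definition of $\mathrm{HIDE}$.
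\end{proof}

Stack programs can run Turing machines. Two work stacks hold the parts of the tape to the left and right of the head, with tape symbols coded by blocks of bits \cite{HU}. An empty stack is recognised by the failure of both tests on its top bit. To copy a word to the tape, we move it to the third work stack and move it back, writing each bit to the tape as well. Integers pass between variables and the tape by repeated halving and by Horner's rule.

Fix a universal machine with coins and polynomial overhead. With it we obtain two stack programs that depend only on $k$. Both read $e$ from site $k+1$ and a word $w(s)$ from site~$0$.

The program \emph{Pre} makes a query call on $w(s)$ and sets $\texttt{n}=b(s)-1$. It empties the work stacks and leaves the words on the other sites as it found them.

The program \emph{Post} does the following.
\begin{enumerate}
\item It makes a step call on $(w(s),\texttt{x})$, obtaining a word $w(t)$, and then a query call on $w(t)$.
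\item It empties sites $0,\dots,k$ and refills them with $w(t),\ell_1(t),\dots,\ell_k(t)$.
\item It sets $\texttt{m}=\iota(t)$ if $t$ is a player node, and $\texttt{m}=1$ otherwise.
\item If $t$ is a leaf, it sets $\texttt{over}=1$, stores the least common denominator of $\cU(t)$ in \texttt{den}, and stores the corresponding numerators in $\texttt{u1},\dots,\texttt{u}k$. Otherwise it sets these variables to $0$.
\item It empties the work stacks and sets all other variables of \emph{Pre} and \emph{Post} to $0$, leaving $e$ on site $k+1$.
\end{enumerate}

The play rule runs \emph{Pre} and offers the bets $0,\dots,\texttt{n}$. A bet serves only to name a branch. Its value is moved into \texttt{x}, after which \emph{Post} is run and the next mover is set.

\subsection{Defining the End Rules}

A single end rule fires when $\texttt{over}=1$. It pays $\texttt{u}p/\texttt{den}$ to each player $p$.

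\section{Proof of Equivalence}\label{Sec:Proof}

The criteria below are those of \cite[Theorem~1]{Universal}, which in turn follow \cite{Thielscher11}, stated for trees that may be infinite. We allow the draw at a chance node to take place either when the forced move is generated or when it is applied.

\begin{definition}\label{Def:Represent}
A $k$-player description $\Delta$ \emph{represents} $\cG$ if there is a map $\varphi$ from nodes to states such that:
\begin{enumerate}
\item $\Delta$ is valid L-GDL.
\item Play in $\Delta$ follows the tree of $\cG$:
\begin{enumerate}
\item The initial state is almost surely $\varphi(\eps)$.
\item At a player node $s$, the state $\varphi(s)$ is non-terminal and has mover $\iota(s)$.
\item At a player node $s$, almost surely exactly $b(s)$ moves are generated in $\varphi(s)$, and move number $a$ leads to $\varphi(sa)$.
\item At a chance node $s$, the state $\varphi(s)$ is non-terminal, and almost surely exactly one move is generated. The children of $s$ have distinct images, and the next state is $\varphi(sa)$ with probability $\cD(s,a)$.
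\item At a leaf $s$, the state $\varphi(s)$ is terminal and has payoffs $\cU(s)$.
\end{enumerate}
\item Player $p$ has the same view in $\varphi(s)$ and $\varphi(t)$ if and only if $\cI(p,s)=\cI(p,t)$.
\end{enumerate}
\end{definition}

Every halting run of the engine has positive probability, so criterion~2 leaves room for no other transitions. It thus gives a length-preserving bijection between the paths from the root of $\cG$, finite or infinite, and the trajectories of $\Delta$, regarded as sequences of move numbers and states.

Let $K(\cG)$ be the least length of a simulator for $\cG$. Let $L(\cG)$ be the least number of characters in any L-GDL description that represents $\cG$.

\begin{theorem}\label{Thm:Main}
Under Assumptions~\ref{As:Engine}--\ref{As:Root}, the following are equivalent for a $k$-player game $\cG$ as in Definition~\ref{Def:Game}:
\begin{enumerate}
\item[(A)] $\cG$ is computable;
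\item[(B)] $\cG$ has a simulator;
\item[(C)] some L-GDL description represents $\cG$.
\end{enumerate}
When they hold, $\Delta_k(e)$ represents $\cG$ for every simulator $e$. A move from $\varphi(s)$ whose calls to $e$ take $T$ steps uses a number of elementary effects polynomial in $T+|e|+|w(s)|$, for fixed $k$.

Moreover, there is a constant $c_k$, depending only on $k$, such that a shortest simulator $e^*$ satisfies
\[
K(\cG)/c_k\ \leq\ L(\cG)\ \leq\ |\Delta_k(e^*)|\ \leq\ c_kK(\cG).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{Lem:Simulator} shows that (A) implies (B).

\emph{(B) implies (C).} Let $e$ be a simulator. The description $\Delta_k(e)$ is a finite text built from the forms of Assumption~\ref{As:Ludemes}, which gives criterion~1.

Define $\varphi(s)$ as follows. Sites $0,\dots,k+1$ hold $w(s),\ell_1(s),\dots,\ell_k(s),e$, and the work stacks are empty. Pieces on a site $j\leq k$ are hidden from exactly the players $p\neq j$. All amounts are zero. The variables are unassigned if $s=\eps$, and otherwise have the values that \emph{Post} prescribes for the node $s$, with $\texttt{pc}=0$. The mover is $\iota(s)$ at player nodes and $1$ at chance nodes. At leaves the state is terminal, with payoffs $\cU(s)$. The engine's counters and its record of the previous mover are those determined by the sequence of movers along the path to $s$.

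The start rules produce $\varphi(\eps)$, since the words of the root are empty and Assumption~\ref{As:Root} holds. This is criterion~2a.

Suppose that play is in $\varphi(s)$ for an inner node $s$. By Lemma~\ref{Lem:Compile}, $\mathrm{RUN}(\mathit{Pre})$ halts with the board unchanged and $\texttt{n}=b(s)-1$. Exactly $b(s)$ moves are therefore generated. Move $a$ sets $\texttt{x}=a$, restores the amount to zero, and runs \emph{Post}. Its step call returns $w(t)$, where $t=sa$ at a player node, and $t=sa'$ with probability $\cD(s,a')$ at a chance node.

The rest of \emph{Post} is deterministic and halts. It overwrites sites $0,\dots,k$ and every variable, and it empties the work stacks. Hence the resulting state depends on the coin tosses only through $t$. The next mover is set to \texttt{m}, and the end rule fires exactly when $t$ is a leaf, paying $\cU(t)$. The resulting state is thus $\varphi(t)$. Distinct children have distinct words on site~$0$, so they have distinct images. This establishes criteria~2b--2e.

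In $\varphi(s)$, the pieces visible to $p$ spell $\ell_p(s)$ on site $p$ and the fixed word $e$ on site $k+1$. Two views of $p$ therefore agree exactly when the labels $\ell_p$ agree. Property~1 of the simulator gives criterion~3.

The bound on the number of effects follows from Lemma~\ref{Lem:Compile} and the polynomial overhead of the universal machine. All words and binary numerals that \emph{Pre} and \emph{Post} copy or convert have length at most $T+|e|+|w(s)|$, except for the payoffs over a common denominator, which are computed from such numerals in polynomial time.

\emph{(C) implies (A).} Let $\Delta$ be any description that represents $\cG$ through a map $\varphi$. It may use any ludemes of L-GDL. Code states effectively by natural numbers, and renumber the branch from each chance node to its child $t$ by the code of $\varphi(t)$. By criterion~2d, different branches of a node receive different numbers.

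With this numbering, $\varphi$ is computable on $\cS$. To see this, note that if a randomised algorithm almost surely returns $z$, then every halting run returns $z$. We can then find $z$ by searching through finite sequences of coin tosses for a halting run. This computes $\varphi(\eps)$ by criterion~2a. At a player node, it computes $\varphi(sa)$ from $\varphi(s)$ by criterion~2c. At a chance node, $\varphi(sa)$ is the state with code $a$.

From $\varphi(s)$ we read off whether $s$ is a leaf, and its payoffs if so. Otherwise we read off the mover, and obtain $b(s)$ from any halting run of the move generator. Comparing views performs task~2, by criterion~3.

For task~3, let $P_m(a)$ be the probability that generating and applying the single move in $\varphi(s)$ takes at most $m$ steps and yields the state with code $a$. Let $H_m=\sum_aP_m(a)$. Both are computable rationals, and criterion~2d gives
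\[
P_m(a)\leq\cD(s,a)\leq P_m(a)+1-H_m,\qquad H_m\to1.
\]
We search for an $m$ with $1-H_m\leq2^{-n}$ and return $P_m(a)$.

It remains to tell player nodes from chance nodes. If $b(s)\geq2$, then $s$ is a player node, owned by the mover. If $b(s)=1$, then $s$ is either a chance node or a player node with a single child. Ludii has no nature player, so a player node with one child and a chance node with one child can look identical in $\Delta$. Since no choice is made at either, we treat them as the same: \emph{in Theorem~\ref{Thm:Main} and in the definitions of $K$ and $L$, games are identified if they differ only in the owners of nodes with exactly one child.} Assigning all such nodes to nature preserves Definition~\ref{Def:Represent}, and we do so before renumbering the branches. Then $s$ is a chance node exactly when $b(s)=1$, which completes task~1. This identification is needed only for the converse and for the lower bound on $L$. The description $\Delta_k(e)$ preserves the owner of every player node.

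\emph{Lengths.} The text of $\Delta_k(e)$ consists of a part depending only on $k$ and one start rule per bit of $e$. This gives the last inequality, and the middle one holds by the definition of $L$. For the first, the algorithm just constructed is one fixed machine that reads $\Delta$. Combining it with the fixed procedure of Lemma~\ref{Lem:Simulator} gives a simulator whose auxiliary word is the text of $\Delta$ in binary. Its length is $O(|\Delta|)$. Taking $\Delta$ shortest finishes the proof.
\end{proof}

We stress the convention introduced in the converse: the equivalence holds up to the nominal owner of nodes with a single child. The length bounds follow the pattern of the invariance theorem for Kolmogorov complexity \cite{ZL}.

\section{Discussion}\label{Sec:Discussion}

We now compare Theorem~\ref{Thm:Main} with the results for other languages, examine two of its assumptions, and classify the decision problems from \cite{Universal}. Assumptions~\ref{As:Engine}--\ref{As:Root} remain in force unless stated otherwise.

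\subsection{Finite Games and Other Languages}

\begin{corollary}\label{Cor:Languages}
\begin{enumerate}
\item A finite game with rational payoffs is represented in L-GDL if and only if all its chance probabilities are computable reals.
\item Suppose that a language has one algorithm which, given a description of a $k$-player game, performs the tasks of Definition~\ref{Def:Computable} for that game. Then these descriptions can be translated effectively into L-GDL, with length increased by at most a factor depending on $k$ and the language.
\end{enumerate}
\end{corollary}

\begin{proof}
For a finite game, tasks~1 and~2 are table lookups, and task~3 can be performed exactly when each probability is computable. For the second part, Lemma~\ref{Lem:Simulator} gives a simulator $e$ consisting of a fixed machine followed by the given description. Output $\Delta_k(e)$.
\end{proof}

The second part covers proper RBG and RG descriptions. It also covers playable S-GDL descriptions with defined terminal payoffs, once simultaneous moves are serialised as in \cite{Thielscher11}. In each case legal moves and successors are computable, and information sets are given by equality of computable sequences of observations. No move-for-move translation exists in the other direction. In S-GDL and RG, chance selects uniformly among finitely many moves \cite{Thielscher10,RG}, and RBG is deterministic, so none of them has a transition of probability $1/\sqrt2$.

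\subsection{Descriptions Without Loops or Stacks}\label{Sec:Circuits}

A \emph{circuit simulator} is defined as in Definition~\ref{Def:Simulator}, with three changes. The words $w(s)$ and $\ell_p(s)$ have fixed lengths, also at the root. Queries and steps are computed by NAND circuits, with numbers written in fixed-width binary and payoffs over a common denominator. The step circuit may have extra inputs, which are independent random bits with fixed rational biases. The \emph{size} is the total number of inputs, gates and outputs.

\begin{theorem}\label{Thm:Circuits}
A $k$-player game with a circuit simulator of size $N$ is represented by a description with $O(kN)$ ludemes that has no loops and never stacks pieces. In particular, the engine's limits on loops and stacks may be retained.
\end{theorem}

\begin{proof}
Use one site for each bit of $w,\ell_1,\dots,\ell_k$, holding a piece $B_0$ or $B_1$. The start rules place the words of the root. They hide the bits of $w$ from everyone, and those of $\ell_p$ from everyone except $p$.

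Give each wire a variable. A bit is loaded from a site by one \texttt{if}, a random input is set by one \texttt{random}, and a gate with inputs $y,z$ is evaluated by assigning $1-yz$. Splitting an integer into bits, or assembling it from bits, takes $O(1)$ assignments per bit. Listing the gates in topological order inside \texttt{seq} thus performs a query or step call with $O(N)$ ludemes.

In Fig.~\ref{Fig:Description}, replace $\mathrm{RUN}(\mathit{Pre})$ and $\mathrm{RUN}(\mathit{Post})$ by such sequences. Item~2 of \emph{Post} now removes, replaces and hides the piece on each site, at a cost of $O(k)$ ludemes per site. Item~5 resets the wire variables. The two sequences meet the specifications of \emph{Pre} and \emph{Post}, with words stored along rows of sites. The proof that (B) implies (C) used only these specifications, so it applies again.
\end{proof}

Every finite game with rational probabilities has a circuit simulator. For each chance branch $(s,a)$, take a random bit with bias $\cD(s,a)/\sum_{a'\geq a}\cD(s,a')$, and follow the first branch whose bit is $1$. Everything else is a finite table. Theorem~\ref{Thm:Circuits} therefore contains the theorem of \cite{Universal} for rational data.

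The saving can be large. Suppose that $h$ fair coins are tossed in secret, after which a player guesses their parity. The word $w$ need only hold the depth, the parity and the guess, so $O(\log h)$ ludemes suffice. The board constructed in \cite{Universal} has more than $2^h$ vertices.

\subsection{Observable Stack Heights and Move Counts}\label{Sec:Padding}

An interface might show the heights of hidden stacks, the variables, the mover and the move counter. With a visible move counter, information sets cannot span several depths. Subject to this restriction, padding prevents further leaks in games with computably finite branching.

\begin{proposition}
Let $\cG$ be computable, with a numbering under which the children of each node also form a finite list computable from the node. Suppose that every information set lies within one depth. Then $\cG$ has a simulator $e$ for which $\Delta_k(e)$ has the following property.

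Suppose that $\cI(p,s)=\cI(p,t)$, that the paths to $s$ and $t$ have the same sequence of movers, and that $s,t$ are both inner nodes or both leaves with equal payoffs. Then $\varphi(s)$ and $\varphi(t)$ differ only in the types of pieces hidden from $p$.
\end{proposition}

\begin{proof}
Start from the simulator of Lemma~\ref{Lem:Simulator}. The nodes of depth $d$ form a finite computable list. We can therefore compute a number $h(d)$ exceeding the lengths of all their words $w,\ell_1,\dots,\ell_k$. For $d\geq1$, replace each such word $z$ by $z10^{h(d)-|z|-1}$. The padding is removable and the word $w$ determines the depth, so queries and steps remain computable. Nodes in one information set have the same depth, so equality of labels is unchanged.

In both states, sites $0,\dots,k$ now have the same height. The contents of site $p$, of site $k+1$ and of the work stacks agree. The variables and counters depend only on the sequence of movers, the terminal status and the payoffs, so they agree too.
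\end{proof}

A visible move counter also explains why the sampler has to run inside a move. Suppose that a secret bit $X$, with $\Pr[X=1]$ irrational, were produced by an almost surely finite number $T$ of forced moves, each with finitely many outcomes of rational probability. Whenever $\Pr[T=t]>0$, the probability $\Pr[X=1\mid T=t]$ is a quotient of finite sums of rationals. It thus differs from $\Pr[X=1]$, and counting the moves reveals something about $X$.

\subsection{Playability and Well-Formedness}

Lemma~\ref{Lem:Compile} and the two-stack simulation show that L-GDL is Turing complete. To classify the associated decision problems, we adapt the S-GDL notions of \cite{Love}. A transition is possible if some halting run of the engine produces it, and reachability is defined accordingly. A description is
\begin{itemize}
\item \emph{proper} if the engine halts almost surely when it computes the initial state, generates moves in a reachable non-terminal state, or applies one of these moves;
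\item \emph{playable} if the play rules never return an empty list in a reachable non-terminal state (a pass supplied by the engine does not count);
\item \emph{terminating} if it has no infinite trajectory;
\item \emph{weakly winnable} if each player receives the winning payoff, say $1$, in some reachable terminal state;
\item \emph{well-formed} if it has all four properties.
\end{itemize}

We use three standard facts about many-one completeness \cite{Rogers}. Halting is $\Sigma^0_1$-complete. Halting on all inputs is $\Pi^0_2$-complete. Finally, there is a uniformly decidable sequence of nonempty trees $W_i\subseteq\mathbb{N}^*$ such that $\{i: W_i\text{ has no infinite path}\}$ is $\Pi^1_1$-complete. The arguments below are modelled on those for S-GDL \cite{Saffidine}, for probabilistic programs \cite{KK}, and for programs with countable nondeterminism \cite{AP}.

\begin{theorem}\label{Thm:Complexity}
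Under Assumptions~\ref{As:Engine} and~\ref{As:Ludemes}, for valid L-GDL descriptions:
\begin{enumerate}
\item playability is $\Pi^0_1$-complete, and weak winnability is $\Sigma^0_1$-complete;
\item properness is $\Pi^0_2$-complete;
\item termination and well-formedness are $\Pi^1_1$-complete;
\item for descriptions without stochastic ludemes, well-formedness is $\Sigma^0_1$-complete.
\end{enumerate}
All lower bounds hold with one player, and those in parts~1 and~4 hold without loops.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} A finite trajectory is certified by a finite list of halting runs of the engine, and such a certificate can be checked. A failure of playability has a finite certificate, and so does weak winnability. These properties are thus in $\Pi^0_1$ and $\Sigma^0_1$, respectively.

Properness says that for every certified call to the engine and every $n$, there is an $m$ such that the call halts within $m$ steps with probability at least $1-2^{-n}$. This is a $\Pi^0_2$ statement. Termination says that every infinite sequence of runs has a prefix that fails to certify a trajectory, which is $\Pi^1_1$. Well-formedness is a conjunction of these properties, so it is $\Pi^1_1$ too.

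Without stochastic ludemes, the tree of trajectories is finitely branching. If the description is well-formed, this tree is finite by K\"onig's lemma, and its exhaustive exploration halts. Conversely, if the exploration halts, all four properties can be checked from its result. This gives membership in $\Sigma^0_1$ for part~4.

\emph{Lower bounds for parts~1 and~4.} Given a Turing machine, construct a deterministic stack program $M$ that simulates it from empty stacks. Take one player, an initially empty board, and the rules
\begin{lstlisting}
(play (if (!= (var "pc") 0)
  (move Bet Mover (range 0 0)
    (then $\mathrm{STEP}(M)$))))
(end (if (= (var "pc") 0)
  (payoffs {(payoff P1 1)})))
\end{lstlisting}
Initially \texttt{pc} reads as $-1$, so $\mathrm{STEP}(M)$ selects instruction~1. Each move then executes one instruction. The description is proper and playable. It is weakly winnable exactly when $M$ halts, and well-formed exactly when $M$ halts. If the end condition is replaced by \texttt{(= 0 1)}, it is playable exactly when $M$ does not halt.

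\emph{Lower bound for part~2.} Let $M$ push one piece onto a counter stack, and run a given Turing machine on the previous height of that stack. Consider the description that never ends and always offers one move, with consequence $\mathrm{RUN}(M)$. It is proper exactly when the machine halts on every input.

\emph{Lower bound for part~3.} Define a one-player game $\cG_i$ with singleton information sets. Every $s\in W_i$ is a chance node with $\cD(s,a)=2^{-a-1}$. Every child outside $W_i$ is a leaf with payoff $1$. These games are uniformly computable, so Lemma~\ref{Lem:Simulator} gives simulators $e_i$ computably from $i$.

By Theorem~\ref{Thm:Main}, $\Delta_1(e_i)$ represents $\cG_i$. It is therefore proper and playable, and its infinite trajectories correspond to the infinite paths of $W_i$. If there is no such path, then some node $00\cdots0$ is a leaf, and the description is weakly winnable. Hence both termination and well-formedness of $\Delta_1(e_i)$ are equivalent to the absence of an infinite path in $W_i$.
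\end{proof}

\section{Conclusion}\label{Sec:Conclusion}

Under the semantics of Subsection~\ref{Sec:LGDL}, and among games with rational payoffs and finitely many options per decision, L-GDL describes exactly the computable games, up to the nominal owner of nodes with a single child. This replaces the inclusion for finite games proved in \cite{Universal} by a characterisation. The converse uses only the fact that the engine is an algorithm, so adding computable ludemes cannot enlarge the class. For a fixed number of players, it also cannot shorten descriptions by more than a constant factor. Under the same semantics, Lemma~\ref{Lem:Compile} and Theorem~\ref{Thm:Complexity} answer the questions on Turing completeness, playability and well-formedness posed in \cite{Universal}.

These results concern the language with its resource limits removed, and say nothing about speed in the released engine. Verifying descriptions is decidable in RBG and RG \cite{RBG,RG}. A natural next step is to find a syntactic fragment of L-GDL with decidable well-formedness that still contains most of the games in the Ludii library.

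\end{document}
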